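# Testable Forecasts with General Outcomes and Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract**

A set of laws, or paradigm, is testable if some test passes forecasters who know the true law and cannot be manipulated by those who do not. Pomatto (2017, 2021) characterized testable paradigms under two restrictions: each period has finitely many outcomes, and the test uses finitely many observations.

This paper removes both restrictions. For any Polish outcome space, and for tests with a fixed, forecast-dependent or infinite horizon, it characterizes the testable paradigms. It also gives the exact value of the testing problem at every Type-I error level in $(0,1)$. This value is approached by likelihood-ratio tests against a limit of Bayesian forecasts that may lose mass. As in Pomatto's theorem, tests may use the entire announced law.

With an infinite horizon, a paradigm is testable if and only if its total-variation radius $r$ equals 1. If $r<\alpha<1$, any test that passes the truth with probability $\alpha$ lets an uninformed forecaster guarantee any passing probability below $(\alpha-r)^2/\alpha$. This bound is sharp.

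## 1 Introduction

Probabilistic forecasts of rainfall, inflation and asset returns are judged by comparing them with data. A forecaster who knows how the comparison will be made can tailor his predictions to it. Foster and Vohra (1998) showed that the calibration test can be passed with no knowledge of the process. Sandroni (2003) showed that, with finitely many outcomes and observations, this is true of every test that is unlikely to reject a correct forecast.

One remedy is to assume that the true law lies in a given set $\Lambda$, called a *paradigm*. Pomatto (2017, 2021) determined when this works. By his main theorem, $\Lambda$ is testable if and only if, for every $\varepsilon>0$, some prior on the closure of $\Lambda$ produces a forecast at total-variation distance at least $1-\varepsilon$ from every law in $\Lambda$.

The theorem assumes that outcomes come from a finite set and that the verdict is reached in finite time. The first assumption excludes counts and real-valued data. The second excludes tests that keep monitoring a forecaster until he is refuted. Neither is only a convenience of the proof. If either is dropped, the set of *all* laws becomes testable, although every Bayesian forecast belongs to it. A more general theorem therefore needs a different condition.

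We supply that condition. The single Bayesian observer is replaced by a sequence of observers, and their forecasts are allowed to lose mass in the limit. Theorem 1 shows that a paradigm is testable exactly when it has such limits at distance arbitrarily close to 1 from all of its members. Outcomes may lie in any Polish space, and the horizon may be fixed, dependent on the forecast, or infinite. Pomatto's theorem is a special case in which no mass can be lost.

Theorem 2 is quantitative. For every paradigm, testable or not, and every Type-I error level in $(0,1)$, it gives the infimum over tests of the passing probability that an uninformed forecaster can guarantee.

For tests with an infinite horizon the answer is particularly simple. A paradigm is testable if and only if it lies in no total-variation ball of radius less than 1 (Theorem 4). Necessity follows from a sharp manipulation bound that assumes neither convexity nor compactness (Theorem 3). Finally, Theorem 5 determines which closed, or more generally $G_\delta$, paradigms admit tests that every strategy fails under a topologically generic law.

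### 1.1 Related Literature

The closest work is Pomatto (2017, 2021). We take from it the framework, the Bayesian observer and the use of the Neyman–Pearson lemma, and we cite its theorems by their 2017 numbers. For finite outcome sets and prescribed testing times, the proof of its Theorem 3 contains a formula like our Theorem 2. That proof, in the minimax tradition of Sandroni (2003) and Olszewski and Sandroni (2009a), needs a compact set of laws on which passing probabilities are continuous. Our Lemma 2 does without both properties.

Dekel and Feinberg (2006), under the continuum hypothesis, and Olszewski and Sandroni (2009b), without it, construct nonmanipulable infinite-horizon tests for the set of all laws. We borrow the latter's idea of rejecting on a fixed family of shrinking sets, at a depth that depends on the announced law. Sandroni and Shmaya (2014) construct a nonmanipulable test for exchangeable laws. Pomatto, Al-Najjar and Sandroni (2014) allow infinite outcome sets for two classes of finitely additive opinions. These papers treat particular paradigms and do not characterize the testable ones.

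Larsson, Ramdas and Ruf (2026) characterize when one given set of laws can be tested against another, using closures in the space of finitely additive measures. Their problem has no strategic report, and our limits are countably additive at each date. Our notion of convergence comes from the biting lemma of Brooks and Chacon (1980). Dual variables that lose mass play a similar role in the utility maximization theory of Kramkov and Schachermayer (1999).

## 2 Basic Definitions

Outcomes lie in a Polish space $X$. The set of paths $\Omega=X^\infty$ has the product topology and the Borel $\sigma$-algebra $\mathcal B$. The first $n$ outcomes generate the $\sigma$-algebra $\mathcal F_n$. The set $\Delta(\Omega)$ of *laws* has the topology of weak convergence. Its Borel $\sigma$-algebra is generated by the maps $P\mapsto P(E)$, $E\in\mathcal B$. We write $m[\phi]=\int\phi\,dm$ and $\|P-Q\|=\sup_{E\in\mathcal B}|P(E)-Q(E)|$.

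### 2.1 Empirical Tests

A *test* is a measurable function $T:\Omega\times\Delta(\Omega)\to[0,1]$. The number $T(\omega,P)$ is the probability that the announcement $P$ is accepted on the path $\omega$.

**Definition 1** *An* information structure *is an increasing sequence $\mathcal G=(\mathcal G_n)$ of countably generated sub-$\sigma$-algebras of $\mathcal B$. A test is a* $\mathcal G$-test *if for every $P$ there is an $n$ such that $T(\cdot,P)$ is $\mathcal G_n$-measurable.*

Three cases are of special interest:

- $\mathcal G_n=\mathcal F_n$ gives the *finite* tests of Pomatto's theorem.
- $\mathcal G_n=\mathcal F_N$ for all $n$ gives the *$N$-period* tests.
- $\mathcal G_n=\mathcal B$ for all $n$ gives all tests, which we call *unrestricted*.

### 2.2 Strategic Forecasting

A *paradigm* is any nonempty set $\Lambda\subseteq\Delta(\Omega)$. An informed forecaster announces the true law. A test *passes the truth with probability $\alpha$* if $P[T(\cdot,P)]\ge\alpha$ for all $P\in\Lambda$.

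An uninformed forecaster draws his announcement from a *strategy* $\zeta\in\Delta(\Delta(\Omega))$. When the true law is $P$, he passes with probability
$$E_{P\otimes\zeta}[T]=\int P[T(\cdot,P')]\,d\zeta(P').$$

### 2.3 Testable Paradigms

**Definition 2** *A paradigm $\Lambda$ is* $\mathcal G$-testable *if for every $\varepsilon>0$ there is a $\mathcal G$-test $T$ such that:*

1. *$T$ passes the truth with probability $1-\varepsilon$; and*
2. *for every strategy $\zeta$, some $P\in\Lambda$ satisfies $E_{P\otimes\zeta}[T]\le\varepsilon$.*

For finite $X$ and finite tests, this is Pomatto's definition. For $\alpha\in(0,1)$, define the *value*
$$V(\alpha)=\inf_T\ \sup_\zeta\ \inf_{P\in\Lambda}E_{P\otimes\zeta}[T],$$
where $T$ ranges over the $\mathcal G$-tests that pass the truth with probability $\alpha$. The constant test shows that $V(\alpha)\le\alpha$. The paradigm is $\mathcal G$-testable exactly when $V(\alpha)=0$ for all $\alpha\in(0,1)$.

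## 3 Characterization

Fix an information structure $\mathcal G$. An observer with prior $\mu$ forecasts $Q_\mu=\int P\,d\mu(P)$. The forecasts produced by finitely supported priors on $\Lambda$ form the convex hull $\operatorname{co}\Lambda$. We need limits of such forecasts.

**Definition 3** *Let $q=(q_n)$, where $q_n$ is a finite measure on $\mathcal G_n$. A sequence of laws $(Q_k)$* converges to *$q$ if for every $n$ there are events $C_{n,1}\subseteq C_{n,2}\subseteq\cdots$ in $\mathcal G_n$, with union $\Omega$, such that*
$$\lim_k Q_k(E\cap C_{n,j})=q_n(E\cap C_{n,j})\quad\text{for all }E\in\mathcal G_n\text{ and all }j.$$
*A* limit forecast *is the limit of a sequence in $\operatorname{co}\Lambda$. The set of limit forecasts is denoted by $K(\Lambda)$.*

Each $q_n$ has mass at most 1, and it may have less. For instance, if $X=\mathbb N$ and $Q_k$ predicts that the first outcome is $k$, then $(Q_k)$ converges to zero in each of the three cases above. Define
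$$d(P,q)=\sup_n\ \sup_{E\in\mathcal G_n}\big(P(E)-q_n(E)\big).$$
If the $q_n$ are the restrictions of a law $Q$ and $\bigcup_n\mathcal G_n$ generates $\mathcal B$, then $d(P,q)=\|P-Q\|$.

**Theorem 1** *For any Polish space $X$, information structure $\mathcal G$ and paradigm $\Lambda$, the following are equivalent:*

(a) *$\Lambda$ is $\mathcal G$-testable.*

(b) *For every $\varepsilon>0$ there is $q\in K(\Lambda)$ such that $d(P,q)\ge1-\varepsilon$ for all $P\in\Lambda$.*

(c) *For every $\varepsilon>0$ there is a sequence $(\mu_k)$ of finitely supported priors on $\Lambda$ such that*
$$\sup_{E\in\bigcup_n\mathcal G_n}\ \liminf_k\big(P(E)-Q_{\mu_k}(E)\big)\ge1-\varepsilon\quad\text{for all }P\in\Lambda.$$

To recover Pomatto's Theorem 1, let $X$ be finite and $\mathcal G_n=\mathcal F_n$. Each $\mathcal F_n$ is finite, so $C_{n,j}=\Omega$ for large $j$, and Definition 3 reduces to weak convergence. Hence $K(\Lambda)$ is the closed convex hull of $\Lambda$. This is the set of forecasts $Q_\mu$ with $\mu\in\Delta(\overline\Lambda)$ (Phelps, 2001, Proposition 1.2). So (b) is exactly Pomatto's condition.

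The next example shows that a test may have to combine Bayesian uncertainty with loss of mass.

**Example 1** *(Two sources of testability)* Let $X=\{0,1,2,\dots\}$ and consider finite tests. For $\theta\in[0,1]$ and a distribution $\nu$ on the positive integers, define $P_{\theta,\nu}$ as follows. With probability $1/2$, the first outcome is 0 and the others are i.i.d. Bernoulli$(\theta)$. Otherwise, the first outcome is drawn from $\nu$ and the others are 0.

These laws form a closed paradigm. Every Bayesian forecast agrees with some $P_{\theta,\nu}$ on $\{\omega_1>0\}$, so it lies within distance $1/2$ of the paradigm. Pomatto's condition fails.

Now let $Q_k$ be the average of $P_{\theta,\delta_k}$ over $\theta\in\{1/k,\dots,k/k\}$, and take $C_{n,j}=\{\omega_1<j\}$. The limit is the measure of mass $1/2$ on $\{\omega_1=0\}$ under which $\theta$ is uniform. By the law of large numbers, it is singular to every $P_{\theta,\nu}$. So the paradigm is testable.

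Pomatto's index of nonconvexity extends to our setting as
$$I(\Lambda)=\sup_{q\in K(\Lambda)}\ \inf_{P\in\Lambda}d(P,q).$$
It also identifies the paradigms for which no test improves on ignoring the data.

**Corollary 1** *A paradigm is $\mathcal G$-testable if and only if $I(\Lambda)=1$. For each $\alpha\in(0,1)$, $V(\alpha)=\alpha$ if and only if $I(\Lambda)=0$.*

## 4 Optimality of Likelihood Tests

Consider testing the simple hypothesis $P$ against a limit forecast $q$. The infimum of the Type-II error is
$$\beta_\alpha(P,q)=\inf\big\{q_n[\phi]:\ n\ge1,\ \phi:\Omega\to[0,1]\text{ is }\mathcal G_n\text{-measurable},\ P[\phi]\ge\alpha\big\}.$$

A *trimmed likelihood-ratio test against $q$* works as follows. Given the announcement $P$, it either rejects outright or selects one of the events $C_{n,j}$ and a finite $\mathcal G_n$-measurable partition of that event. It rejects outside $C_{n,j}$. It accepts the cells $A$ of the partition in decreasing order of $P(A)/q_n(A)$, possibly randomizing on the last one, until the required probability under $P$ is reached.

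**Theorem 2** *For any Polish space $X$, information structure $\mathcal G$, paradigm $\Lambda$ and $\alpha\in(0,1)$,*
$$V(\alpha)=\inf_{q\in K(\Lambda)}\ \sup_{P\in\Lambda}\ \beta_\alpha(P,q).\tag{1}$$
*Moreover, suppose a sequence $(Q_k)$ in $\operatorname{co}\Lambda$ converges to $q$, and $v>\sup_{P\in\Lambda}\beta_\alpha(P,q)$. Then some trimmed likelihood-ratio test $T$ against $q$ passes the truth with probability $\alpha$ and satisfies*
$$\lim_k E_{Q_k\otimes\zeta}[T]<v\quad\text{for every strategy }\zeta.\tag{2}$$

Trimming costs an informed forecaster little, because $j$ can be chosen after $P$ is announced. An uninformed forecaster can force a large $j$, but his strategy fixes a distribution of $j$. For large $k$, almost all of the escaping mass of $Q_k$ then falls where he is rejected.

The harder direction is the lower bound on $V(\alpha)$. Given a test, separation yields a mixture that defeats any finite set of announcements. We need one limit forecast that defeats all of them, although there may be uncountably many and $\Lambda$ need not have a dominating measure. The proof builds a sequence of mixtures together with a countable set of announcements, which is dense with respect to a measure dominating that same sequence.

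**Example 2** *(Contaminated observations)* Fix $p\in\Delta(X)$ and $\eta\in(0,1)$. Let $\Lambda$ consist of the laws whose one-step conditional distributions have the form $(1-\eta)p+\eta\nu$, where $\nu$ may depend arbitrarily on the past. Writing $P^n$ for the distribution of the first $n$ outcomes, this means
$$P^{n+1}\ge(1-\eta)\,P^n\otimes p\quad\text{for all }n\ge0.$$
The paradigm is closed and contains $Q_\mu$ for every prior $\mu$ on it. If $X$ is finite, Corollary 1 gives $V(\alpha)=\alpha$ for finite tests.

If $X$ is infinite, even if it is compact, the value for $N$-period tests is
$$V(\alpha)=\alpha(1-\eta)^N.$$
To see this, note that every limit forecast dominates $(1-\eta)^Np^{\otimes N}$. Taking $P=p^{\otimes\infty}$ in (1) gives the lower bound.

For the upper bound, choose distinct points $y_k\in X$ and let $Q_k=((1-\eta)p+\eta\delta_{y_k})^{\otimes\infty}$. Let $C_{n,j}$ be the event that the first $N$ outcomes avoid $\{y_k:k\ge j\}$. Then $(Q_k)$ converges to $(1-\eta)^Np^{\otimes N}$, and $\phi\equiv\alpha$ gives the bound.

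## 5 Unrestricted Tests

We now consider all tests and denote the corresponding value by $V^*(\alpha)$. Define the *radius* of a paradigm by
$$r(\Lambda)=\inf_{R\in\Delta(\Omega)}\ \sup_{P\in\Lambda}\|P-R\|.$$

### 5.1 A Sharp Manipulation Bound

**Theorem 3** *For every paradigm $\Lambda$ and every $\alpha$ with $r(\Lambda)<\alpha<1$,*
$$V^*(\alpha)\ge\frac{(\alpha-r(\Lambda))^2}{\alpha}.$$
*For $X=\{0,1\}$ and any $0\le r<\alpha<1$, there is a countable paradigm of radius $r$ whose value is $(\alpha-r)^2/\alpha$, both for unrestricted and for finite tests.*

Since $V\ge V^*$, the lower bound holds for every information structure.

### 5.2 Testability

Call a test a *rejection test* if it takes values in $\{0,1\}$ and each set $\{\omega:T(\omega,P)=0\}$ is open. When such a test rejects, it does so after finitely many observations.

**Theorem 4** *For any Polish space $X$ and paradigm $\Lambda$, the following are equivalent:*

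(a) *$\Lambda$ is testable by unrestricted tests.*

(b) *$r(\Lambda)=1$.*

(c) *For every $\delta>0$, $\Lambda$ has an infinite subset whose elements are at pairwise distance greater than $1-\delta$.*

(d) *$\Lambda$ contains a countable paradigm that is testable by finite tests.*

*If they hold, there is a sequence $(P_k)$ in $\Lambda$ with the following property. For every $\varepsilon>0$, some rejection test $T$ satisfies $P[T(\cdot,P)]\ge1-\varepsilon$ for all $P\in\Delta(\Omega)$, and $E_{P_k\otimes\zeta}[T]\to0$ for every strategy $\zeta$.*

Condition (d) describes exactly what an infinite horizon adds. Enlarging a paradigm can destroy testability by finite tests. Unrestricted tests can handle every such enlargement, and no other paradigm.

**Example 3** *(Signals in Gaussian noise)* Let $X=\mathbb R$. Under $P_\theta$, outcomes are independent and normal, with variance 1 and means $\theta=(\theta_1,\theta_2,\dots)$. The distance $\|P_\theta-P_{\theta'}\|$ is an increasing function of $\|\theta-\theta'\|_2\in[0,\infty]$. It is less than 1 at finite values and tends to 1 at infinity. By (c), a paradigm $\{P_\theta:\theta\in\Theta\}$ is testable by unrestricted tests if and only if $\Theta$ cannot be covered by finitely many translates of bounded subsets of $\ell^2$.

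### 5.3 Generic Rejection

Definition 2 asks for only one law under which a given strategy fails. Olszewski and Sandroni (2009b) and Sandroni and Shmaya (2014) obtain failure on topologically large sets for particular paradigms. The next result characterizes when failure under a generic law is possible. A set is *residual* if it contains a countable intersection of dense open sets.

**Theorem 5** *Let $\Lambda$ be a nonempty $G_\delta$ subset of $\Delta(\Omega)$, with the relative topology. The following are equivalent:*

(a) *For every $\varepsilon>0$, some test $T$ passes the truth with probability $1-\varepsilon$ and makes $\{P\in\Lambda:E_{P\otimes\zeta}[T]=0\}$ residual in $\Lambda$ for every strategy $\zeta$.*

(b) *Every nonempty open subset of $\Lambda$ has total-variation diameter 1.*

## 6 Discussion and Extensions

### 6.1 Data-Dependent Deadlines

A $\mathcal G$-test fixes its deadline once the law is announced. More generally, say that $T$ *accepts in finite time* if each $T(\cdot,P)$ is the increasing limit of $\mathcal G_n$-measurable functions $\phi_{P,n}:\Omega\to[0,1]$. This class includes the $\mathcal G$-tests and the tests that decide at a stopping time. It does not lower the value, even against finitely supported strategies.

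**Proposition 1** *Suppose $T$ accepts in finite time and passes the truth with probability $\alpha\in(0,1)$. For every $v<V(\alpha)$, some finitely supported strategy $\zeta$ satisfies $E_{P\otimes\zeta}[T]\ge v$ for all $P\in\Lambda$.*

### 6.2 Scope

Formula (1) does not extend to $\alpha=1$. Take $X=\mathbb N$, $\Lambda=\Delta(\Omega)$ and one-period tests. Zero is a limit forecast, so the right side of (1) is 0. But a test with no Type-I error must always accept a law that gives positive probability to every first outcome.

Our tests may use predictions at histories that do not occur. We do not characterize testability by prequential tests, which use only predictions along the realized path. By Shmaya (2008), the radius condition is not sufficient for that class.

## A Appendix

### A.1 Preliminaries

Besides standard measure theory, we use two published results.

**Biting lemma** (Brooks and Chacon, 1980; Ball and Murat, 1989). *Let $m$ be a finite measure and let $(f_k)$ be bounded in $L^1(m)$. There are a subsequence, a function $f\in L^1(m)$ and decreasing measurable sets $D_j$ with $m(D_j)\to0$ such that, for each $j$, the subsequence converges to $f$ weakly in $L^1$ on the complement of $D_j$.*

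**Minimax theorem** (Fan, 1953). *Let $M$ be a compact convex subset of a Hausdorff topological vector space, and let $\Psi$ be a convex set. If $F:M\times\Psi\to\mathbb R$ is affine in each argument and continuous in the first, then $\sup_\Psi\min_M F=\min_M\sup_\Psi F$.*

**Lemma 1** *Every sequence of laws has a subsequence that converges in the sense of Definition 3. If $(Q_k)$ converges to $q$ and $\phi:\Omega\to[0,1]$ is $\mathcal G_n$-measurable, then*
$$\lim_kQ_k[\phi1_{C_{n,j}}]=q_n[\phi1_{C_{n,j}}]\ \text{ for all }j,\qquad q_n[\phi]\le\liminf_kQ_k[\phi].\tag{3}$$
*In particular, $q_n(\Omega)\le1$, and $q_n$ vanishes on every event in $\mathcal G_n$ that is null under all the $Q_k$.*

**Proof.** Let $m=\sum_k2^{-k}Q_k$. Fix $n$, restrict all measures to $\mathcal G_n$, and apply the biting lemma to the densities $dQ_k/dm$. The limit $f$ is nonnegative almost everywhere. Put $dq_n=f\,dm$ and
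$$C_{n,j}=(\Omega\setminus D_j)\cup\bigcap_iD_i.$$
These events increase to $\Omega$. Since $\bigcap_iD_i$ is $m$-null, the convergence in Definition 3 holds for this $n$. Repeat for $n=1,2,\dots$ along nested subsequences, and take the diagonal subsequence.

The equality in (3) holds for simple functions, and hence for $\phi$ by uniform approximation. It gives $q_n[\phi1_{C_{n,j}}]\le\liminf_kQ_k[\phi]$. Letting $j\to\infty$ gives the inequality. ∎

**Lemma 2** *Let $\Phi$ be a nonempty set of functions $\Omega\to[0,1]$, each $\mathcal G_n$-measurable for some $n$. Let $\Phi_n$ be the set of its $\mathcal G_n$-measurable elements. Suppose that*
$$\inf_{P\in\Lambda}P[\psi]<v\quad\text{for every }\psi\in\operatorname{co}\Phi.$$
*Then some $q\in K(\Lambda)$ satisfies $q_n[\phi]\le v$ for all $n$ and all $\phi\in\Phi_n$.*

**Proof.** *Step 1: finite sets.* We claim that for each finite nonempty $S\subseteq\Phi$, some $Q\in\operatorname{co}\Lambda$ satisfies $Q[\phi]<v$ for all $\phi\in S$.

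Otherwise the convex set $\{(Q[\phi])_{\phi\in S}:Q\in\operatorname{co}\Lambda\}$ is disjoint from $(-\infty,v)^S$. Separation gives a nonzero vector $z$ with $z\cdot x\ge z\cdot y$ for all $x$ in the first set and $y$ in the second. The second set is unbounded below in every coordinate, so $z\ge0$. Normalize $z$ to sum to 1. Then $\psi=\sum_{\phi\in S}z_\phi\phi$ satisfies $P[\psi]\ge v$ for all $P\in\Lambda$, a contradiction.

*Step 2: the sequence.* For any finite measure $m$ on $\mathcal B$, the space $L^1(m)$ is separable. So there is a countable set $S(m)\subseteq\Phi$ such that, for every $n$, the set $S(m)\cap\Phi_n$ is $L^1(m)$-dense in $\Phi_n$. List $S(m)$ as a sequence, allowing repetitions.

Choose any $Q_1\in\Lambda$. Given $Q_1,\dots,Q_k$, put $m_j=\sum_{i\le j}2^{-i}Q_i$ for $j\le k$. By Step 1, choose $Q_{k+1}\in\operatorname{co}\Lambda$ such that $Q_{k+1}[\phi]<v$ whenever $\phi$ is among the first $k$ terms of one of $S(m_1),\dots,S(m_k)$.

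Every $\phi\in\bigcup_jS(m_j)$ then satisfies $Q_k[\phi]<v$ for all large $k$. By Lemma 1, a subsequence of $(Q_k)$ converges to some $q\in K(\Lambda)$, and
$$q_n[\phi]\le v\quad\text{for all }n,\ j\text{ and }\phi\in S(m_j)\cap\Phi_n.\tag{4}$$

*Step 3: all of $\Phi$.* Let $m=\sum_i2^{-i}Q_i$ and fix $\phi\in\Phi_n$. For each $j$, choose $\phi_j\in S(m_j)\cap\Phi_n$ with $m_j[|\phi_j-\phi|]\le2^{-j}$. The measure $m-m_j$ has mass $2^{-j}$, so
$$m[|\phi_j-\phi|]\le2^{1-j}.$$
These bounds are summable. Hence $\phi_j\to\phi$ outside an $m$-null event in $\mathcal G_n$. That event is null under every $Q_k$, so it is $q_n$-null by Lemma 1. Dominated convergence and (4) give $q_n[\phi]\le v$. ∎

### A.2 Proofs of Theorem 2 and Proposition 1

Denote the right side of (1) by $B(\alpha)$.

*Lower bound.* Let $T$ accept in finite time and pass the truth with probability $\alpha$. Suppose that every finitely supported strategy satisfies $\inf_{P\in\Lambda}E_{P\otimes\zeta}[T]<v$. We show that $B(\alpha)\le v$.

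Let $\Phi=\{\phi_{P,n}:P\in\Lambda,\ n\ge1\}$, with the notation of Section 6.1. Each element of $\operatorname{co}\Phi$ is bounded above by $\int T(\cdot,P')\,d\zeta(P')$ for some finitely supported $\zeta$. Lemma 2 therefore gives $q\in K(\Lambda)$ with $q_n[\phi_{P,n}]\le v$ for all $P\in\Lambda$ and all $n$.

Fix $P\in\Lambda$ and $t\in(0,1)$, and put $\psi_n=(1-t)\phi_{P,n}+t$. By monotone convergence,
$$\lim_nP[\psi_n]\ge\alpha+t(1-\alpha)>\alpha.$$
Also $q_n[\psi_n]\le v+t$. Thus $\beta_\alpha(P,q)\le v+t$. Since $P$ and $t$ are arbitrary, $B(\alpha)\le v$.

Consequently, for every $v<B(\alpha)$, some finitely supported strategy passes with probability at least $v$ under all $P\in\Lambda$. This proves $V(\alpha)\ge B(\alpha)$. It also proves Proposition 1, once (1) is established.

*Construction of the test.* Let $(Q_k)$, $q$ and $v$ be as in the second part of the theorem. For each $n$, fix successively finer finite partitions $\Pi_{n,1},\Pi_{n,2},\dots$ of $\Omega$ that together generate $\mathcal G_n$. The *cells* of an index $i=(n,j,l)$ are the nonempty sets $A\cap C_{n,j}$ with $A\in\Pi_{n,l}$.

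Suppose $P(C_{n,j})\ge\alpha$. List the cells of positive $P$-probability as $A_1,\dots,A_s$, in increasing order of $q_n(A)/P(A)$, with ties broken by a fixed order. Define
$$\phi^i_P=\sum_{h=1}^s w_h1_{A_h},\qquad w_h=\min\left\{1,\ \frac{\big(\alpha-\sum_{g<h}P(A_g)\big)^+}{P(A_h)}\right\}.$$
Then $P[\phi^i_P]=\alpha$, and the weight of each cell is a Borel function of $P$.

The function $\phi^i_P$ minimizes $q_n[\phi]$ among all $\phi:\Omega\to[0,1]$ that are constant on cells, vanish outside $C_{n,j}$ and satisfy $P[\phi]\ge\alpha$. This is the Neyman–Pearson argument. Let $c$ be the ratio $q_n(A)/P(A)$ of the last cell with positive weight. On every cell $A$ we have $(\phi-\phi^i_P)(q_n(A)-cP(A))\ge0$. Summing gives
$$q_n[\phi]-q_n[\phi^i_P]\ge c\,(P[\phi]-\alpha)\ge0.$$

Call $i$ *suitable* for $P$ if $P(C_{n,j})\ge\alpha$ and $q_n[\phi_P^i]<v$. This is a Borel condition on $P$. Enumerate the indices. Let $T(\cdot,P)=\phi^i_P$ for the first suitable $i$, and let $T(\cdot,P)=0$ if there is none. Then $T$ is jointly measurable and is a $\mathcal G$-test.

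*The test passes the truth.* Let $P\in\Lambda$. For some $n$ there is a $\mathcal G_n$-measurable $\phi:\Omega\to[0,1]$ with $P[\phi]\ge\alpha$ and $q_n[\phi]<v$. Replacing $\phi$ by $(1-t)\phi+t$ for a small $t>0$, we may assume that
$$P[\phi]>\alpha\quad\text{and}\quad q_n[\phi]<v.\tag{5}$$
Let $\phi_l$ be the conditional expectation of $\phi$ given $\Pi_{n,l}$, under the finite measure $P+q_n$ on $\mathcal G_n$. By martingale convergence, $\phi_l\to\phi$ in $L^1(P+q_n)$. Taking first $l$ and then $j$ large, the function $\phi_l1_{C_{n,j}}$ satisfies (5). By the minimizing property, $(n,j,l)$ is suitable for $P$. Hence $P[T(\cdot,P)]=\alpha$.

*Upper bound.* For every announcement $P'\in\Delta(\Omega)$, the equality in (3) shows that $Q_k[T(\cdot,P')]$ converges to a number less than $v$. This includes announcements with no suitable index, because $v>0$. Integrating with respect to $\zeta$ and using dominated convergence gives (2).

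Each $Q_k$ is a finite mixture of laws in $\Lambda$. So for every $\zeta$, some $P\in\Lambda$ satisfies $E_{P\otimes\zeta}[T]<v$. Thus $V(\alpha)\le v$, and taking the infimum over $v$ and $q$ gives $V(\alpha)\le B(\alpha)$. ∎

### A.3 Proofs of Results of Section 3

**Lemma 3** *Let $q\in K(\Lambda)$, $P\in\Delta(\Omega)$, $\alpha\in(0,1)$ and $d=d(P,q)$. Then*
$$\alpha-d\ \le\ \beta_\alpha(P,q)\ \le\ \alpha-\min\{\alpha,1-\alpha\}\,d.$$
*If $d>\alpha$, then also $\beta_\alpha(P,q)\le1-d$.*

**Proof.** For a $\mathcal G_n$-measurable $\phi:\Omega\to[0,1]$,
$$P[\phi]-q_n[\phi]=\int_0^1\big(P(\phi>t)-q_n(\phi>t)\big)\,dt\le d.$$
This gives the lower bound.

For the upper bounds, take $E\in\mathcal G_n$ with $\delta=P(E)-q_n(E)\ge0$.

- If $P(E)\ge\alpha$, let $\phi=\alpha1_E/P(E)$. Then $P[\phi]=\alpha$ and $q_n[\phi]\le\alpha-\alpha\delta$.
- If $P(E)<\alpha$, let $s=(1-\alpha)/(1-P(E))$ and $\phi=1-s+s1_E$. Then $P[\phi]=\alpha$ and $q_n[\phi]\le\alpha-s\delta\le\alpha-(1-\alpha)\delta$.

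In addition, if $\delta>\alpha$, then $P(E)>\alpha$ and $q_n(E)\le1-\delta$. Letting $\delta$ approach $d$ gives both upper bounds. ∎

**Proof of Theorem 1.** Assume (a) and let $\varepsilon\in(0,1)$. Since $V(1-\varepsilon/2)=0$, Theorem 2 gives $q\in K(\Lambda)$ with $\beta_{1-\varepsilon/2}(P,q)\le\varepsilon/2$ for all $P\in\Lambda$. Lemma 3 then gives $d(P,q)\ge1-\varepsilon$, which is (b).

Assume (b). For $\alpha\in(0,1)$ and $0<\varepsilon<1-\alpha$, Lemma 3 and Theorem 2 give $V(\alpha)\le\varepsilon$. So (a) holds.

If $(Q_{\mu_k})$ converges to $q$ and $E\in\mathcal G_n$, then
$$\lim_j\lim_k\big(P(E\cap C_{n,j})-Q_{\mu_k}(E\cap C_{n,j})\big)=P(E)-q_n(E).$$
Thus (b) implies (c).

Conversely, given a sequence as in (c), let $q$ be the limit of a subsequence of $(Q_{\mu_k})$. By (3), $q_n(E)\le\limsup_kQ_{\mu_k}(E)$ for all $E\in\mathcal G_n$. Hence $d(P,q)\ge1-\varepsilon$ for all $P\in\Lambda$. ∎

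**Proof of Corollary 1.** The first claim restates the equivalence of (a) and (b). The second follows from Theorem 2 and Lemma 3, which give
$$\alpha-I(\Lambda)\le V(\alpha)\le\alpha-\min\{\alpha,1-\alpha\}\,I(\Lambda).\qquad∎$$

### A.4 Proof of Theorem 3

*The bound.* Choose $\rho\in(r(\Lambda),\alpha)$ and a law $R$ with $\|P-R\|\le\rho$ for all $P\in\Lambda$. Let $f_P$ be the minimum of 1 and the density of the absolutely continuous part of $P$ with respect to $R$. Then $P[\psi]\ge R[f_P\psi]$ for all measurable $\psi\ge0$, and
$$R[f_P]=1-\|P-R\|\ge1-\rho.$$

Let $T$ pass the truth with probability $\alpha$, and write $\phi_P=T(\cdot,P)$. Given a finitely supported prior $\mu$ on $\Lambda$, put
$$f=\sum_P\mu(P)f_P,\qquad\phi=\sum_P\mu(P)\phi_P,\qquad u=\sum_P\mu(P)f_P\phi_P.$$
Then $0\le u\le\min\{f,\phi\}$ and $f\le1$. Let $t=1-R[f-u]$. Since
$$R[f_P(1-\phi_P)]\le P[1-\phi_P]\le1-\alpha,$$
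we have $t\ge\alpha$. Also $R[u]=R[f]-(1-t)\ge t-\rho>0$.

With the convention $0/0=0$, the inequality $f\le1$ gives $u/f\le1-(f-u)$. Hence $R[u/f]\le t$. By the Cauchy–Schwarz inequality,
$$(t-\rho)^2\le R[u]^2\le R[fu]\,R[u/f]\le t\,R[f\phi].$$
The function $(t-\rho)^2/t$ is increasing for $t\ge\rho$. Therefore
$$R[f\phi]\ge c:=\frac{(\alpha-\rho)^2}{\alpha}.\tag{6}$$

Let $M$ be the norm closure of $\operatorname{co}\{f_P:P\in\Lambda\}$ in $L^2(R)$. It is bounded, closed and convex, hence weakly compact. Let $\Psi=\operatorname{co}\{\phi_P:P\in\Lambda\}$. The map $f\mapsto\sup_{\psi\in\Psi}R[f\psi]$ is norm continuous. By (6), it is at least $c$ on a dense subset of $M$, and so on all of $M$. The minimax theorem gives
$$\sup_{\psi\in\Psi}\inf_{P\in\Lambda}P[\psi]\ \ge\ \sup_{\psi\in\Psi}\min_{f\in M}R[f\psi]\ =\ \min_{f\in M}\sup_{\psi\in\Psi}R[f\psi]\ \ge\ c.$$
Each $\psi\in\Psi$ corresponds to a strategy $\zeta$ with $E_{P\otimes\zeta}[T]=P[\psi]$. Letting $\rho\downarrow r(\Lambda)$ proves the bound.

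*Sharpness.* For $r=0$, any singleton paradigm has value $\alpha$. Suppose $0<r<\alpha$. Let $\lambda$ be the i.i.d. law under which the outcome 1 has probability $\theta=(\alpha-r)/\alpha\in(0,1)$. Let $\mathbf 0$ and $\mathbf 1$ be the constant paths, and let $e_k$ be the path whose only 1 is in period $k$. Define
$$P_k=(1-\alpha)\delta_{\mathbf 1}+(\alpha-r)\,\lambda(\cdot\mid\omega_k=1)+r\delta_{e_k},\qquad\Lambda=\{P_k:k\ge1\}.$$
The measure $P_k-r\delta_{e_k}$ has mass $1-r$ and is bounded above by the law $(1-\alpha)\delta_{\mathbf 1}+\alpha\lambda$. So $r(\Lambda)\le r$.

For $k>n$, the law $P_k$ agrees on $\mathcal F_n$ with
$$Q=(1-\alpha)\delta_{\mathbf 1}+(\alpha-r)\lambda+r\delta_{\mathbf 0}.$$
Thus the restrictions of $Q$ form a limit forecast $q$ for finite tests. The event $E_k=\{\omega_k=1\}\setminus\{\mathbf 1\}$ satisfies
$$P_k(E_k)=\alpha,\qquad Q(E_k)=(\alpha-r)\theta=(\alpha-r)^2/\alpha.$$

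For $s\in(0,1)$, the function $(1-s)1_{E_k}+s$ has $P_k$-expectation greater than $\alpha$. It is the limit in $L^1(P_k+Q)$ of its conditional expectations given $\mathcal F_n$. Hence $\beta_\alpha(P_k,q)\le Q(E_k)+s$. Letting $s\to0$ and applying Theorem 2, the value $V$ for finite tests satisfies
$$\frac{(\alpha-r)^2}{\alpha}\le\frac{(\alpha-r(\Lambda))^2}{\alpha}\le V^*(\alpha)\le V(\alpha)\le\frac{(\alpha-r)^2}{\alpha}.$$
Equality holds throughout. In particular, $r(\Lambda)=r$. ∎

### A.5 Proof of Theorem 4

Theorem 3 shows that (a) implies (b). Applied to the smaller paradigm, it also shows that (d) implies (b), because the radius is monotone under inclusion.

Assume (c). Given $N\ge2$, choose $P_1,\dots,P_N\in\Lambda$ at pairwise distance greater than $1-N^{-2}$. For $i\ne j$ there are events $E_{ij}$ with $E_{ji}=\Omega\setminus E_{ij}$ and $P_i(E_{ij})>1-N^{-2}$. The events $B_i=\bigcap_{j\ne i}E_{ij}$ are disjoint, and $P_i(B_i)\ge1-1/N$. Any law $R$ gives one of them probability at most $1/N$. So $r(\Lambda)\ge1-2/N$, and (b) follows.

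Now assume (b). We prove (c), (d) and the final statement, which implies (a).

Take any $P_1\in\Lambda$ and let $E_1=\Omega$. Given $P_1,\dots,P_{k-1}$, let $R$ be their average. By (b), there are $P_k\in\Lambda$ and $E_k\in\mathcal B$ with $P_k(E_k)-R(E_k)>1-2^{-k}/k$. Then $P_k(E_k)>1-2^{-k}$, and $P_i(E_k)<2^{-k}$ for $i<k$. The events $A_k=E_k\setminus\bigcup_{l>k}E_l$ are disjoint and satisfy
$$P_k(A_k)>1-2^{1-k},\qquad P_i(A_k)<2^{-k}\ \text{ for }i<k.\tag{7}$$
For $k\ne l$ it follows that $\|P_k-P_l\|>1-2^{1-k}-2^{1-l}$. Taking a tail of the sequence proves (c).

For (d), let $Q$ be the average of $P_{N+1},\dots,P_{2N}$. We compare it with each $P_i$, using (7).

- If $i\le N$, the event $\bigcup_{k>N}A_k$ has probability at most $2^{-N}$ under $P_i$ and at least $1-2^{-N}$ under $Q$.
- If $i>N$, then $P_i(A_i)\ge1-2^{-N}$, while disjointness gives $Q(A_i)\le1/N+2^{-N}$.

Thus $\|Q-P_i\|\ge1-1/N-2^{1-N}$ for all $i$. The constant sequence $Q$ defines a limit forecast of $\{P_k:k\ge1\}$. Since $N$ is arbitrary, Theorem 1 shows that this paradigm is testable by finite tests.

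For the final statement, enumerate the finite unions of sets from a countable base of $\Omega$. For $P\in\Delta(\Omega)$, let $H_k(P)$ be the first such union $H$ with
$$P(H)<P(A_k)+2^{-k}\quad\text{and}\quad P_k(H)>1-2^{1-k}.$$
Such a union exists. Outer regularity gives an open set containing $A_k$ that satisfies the first inequality. By (7), a large enough finite union of basic sets inside it also satisfies the second.

Since $\sum_kP(A_k)\le1$, there is a least positive integer $\kappa(P)$ with
$$\sum_{k\ge\kappa(P)}\big(P(A_k)+2^{-k}\big)\le\varepsilon.$$
Let $T(\omega,P)=0$ if $\omega\in\bigcup_{k\ge\kappa(P)}H_k(P)$, and let $T(\omega,P)=1$ otherwise. The maps $\kappa$ and $H_k$ are measurable and take countably many values, so $T$ is a measurable rejection test. By construction, $P[T(\cdot,P)]\ge1-\varepsilon$ for every law $P$.

For $k\ge\kappa(P)$ we have $P_k[T(\cdot,P)]\le2^{1-k}$. Dominated convergence gives $E_{P_k\otimes\zeta}[T]\to0$ for every $\zeta$. ∎

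### A.6 Proof of Theorem 5

Assume (a). The space $\Lambda$ is Polish, so its residual subsets are dense. Every nonempty open $U\subseteq\Lambda$ is therefore testable by unrestricted tests. By Theorem 4(c), it has diameter 1.

Assume (b). We first show that every nonempty open $U\subseteq\Lambda$ satisfies condition (c) of Theorem 4. For fixed $P'$, the map $P\mapsto\|P-P'\|$ is lower semicontinuous, since it is the supremum of $P(H)-P'(H)$ over open sets $H$.

Fix $\delta\in(0,1)$ and put $U_0=U$. Given a nonempty open set $U_{k-1}$, use (b) to choose $P_k\in U_{k-1}$ such that the open set
$$U_k=\{P\in U_{k-1}:\|P-P_k\|>1-\delta\}$$
is nonempty. The laws $P_k$ are at pairwise distance greater than $1-\delta$, as required.

Now let $(O_j)_{j\ge1}$ be a base of nonempty open subsets of $\Lambda$. Apply the final statement of Theorem 4 to $O_j$, with error $\varepsilon2^{-j}$, and call the resulting test $T_j$. Then $T=\inf_jT_j$ is a rejection test, and it passes every law with probability at least $1-\varepsilon$.

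Fix a strategy $\zeta$. Since $T\le T_j$, the function $F(P)=E_{P\otimes\zeta}[T]$ has infimum 0 on every $O_j$. Each $T(\cdot,P')$ is upper semicontinuous. By Fatou's lemma, so is the bounded function $\omega\mapsto\int T(\omega,P')\,d\zeta(P')$. The portmanteau theorem then shows that $F$ is upper semicontinuous.

For each $k$, the set $\{P\in\Lambda:F(P)<1/k\}$ is thus open and dense in $\Lambda$. The intersection of these sets is $\{P\in\Lambda:F(P)=0\}$, which is therefore residual. ∎

## References

Ball, J. M., and F. Murat (1989). "Remarks on Chacon's biting lemma." *Proceedings of the American Mathematical Society*, 107(3), 655–663.

Brooks, J. K., and R. V. Chacon (1980). "Continuity and compactness of measures." *Advances in Mathematics*, 37(1), 16–26.

Dekel, E., and Y. Feinberg (2006). "Non-Bayesian testing of a stochastic prediction." *Review of Economic Studies*, 73(4), 893–906.

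Fan, K. (1953). "Minimax theorems." *Proceedings of the National Academy of Sciences*, 39(1), 42–47.

Foster, D. P., and R. Vohra (1998). "Asymptotic calibration." *Biometrika*, 85(2), 379–390.

Kramkov, D., and W. Schachermayer (1999). "The asymptotic elasticity of utility functions and optimal investment in incomplete markets." *Annals of Applied Probability*, 9(3), 904–950.

Larsson, M., A. Ramdas and J. Ruf (2026). "A complete characterization of testable hypotheses." arXiv:2601.05217.

Olszewski, W., and A. Sandroni (2009a). "Strategic manipulation of empirical tests." *Mathematics of Operations Research*, 34(1), 57–70.

Olszewski, W., and A. Sandroni (2009b). "A nonmanipulable test." *Annals of Statistics*, 37(2), 1013–1039.

Phelps, R. R. (2001). *Lectures on Choquet's Theorem.* Springer.

Pomatto, L. (2017). "Testable forecasts." Working paper, Caltech, April 6.

Pomatto, L. (2021). "Testable forecasts." *Theoretical Economics*, 16(1), 129–160.

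Pomatto, L., N. Al-Najjar and A. Sandroni (2014). "Merging and testing opinions." *Annals of Statistics*, 42(3), 1003–1028.

Sandroni, A. (2003). "The reproducible properties of correct forecasts." *International Journal of Game Theory*, 32(1), 151–159.

Sandroni, A., and E. Shmaya (2014). "A prequential test for exchangeable theories." *Journal of Dynamics and Games*, 1(3), 497–505.

Shmaya, E. (2008). "Many inspections are manipulable." *Theoretical Economics*, 3(3), 367–382.
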